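\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\bar}{\overline}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ext}[1]{[\![#1]\!]}
\newcommand{\Mod}{\mathsf{Mod}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\core}{\mathrm{core}}
\newcommand{\head}{\mathrm{head}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\OBDD}{\mathrm{OBDD}(\wedge,\mathrm{weakening},\mathrm{reordering})}

\title{Reverse Provenance Analysis with Decision Diagrams:\\
A Superpolynomial Lower Bound for OBDD Refutations\\ with Weakening and Reordering}
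\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reverse provenance analysis, in the sense of Gr\"adel and Tannen, decides whether a first-order sentence has a model under given tracking assumptions by testing whether a dual-indeterminate polynomial vanishes. We study the cost of this test when intermediate results are stored as ordered binary decision diagrams (OBDDs). Each diagram may have its own variable order, may be reused any number of times, and may be any consequence of two earlier diagrams. New variables are not allowed. By a probabilistic construction we show that, for one fixed sentence, there are instances with universes of size $a$ on which every such computation has total size $a^{\Omega(\sqrt{\log a/\log\log a})}$. This gives a superpolynomial lower bound, on CNF formulae of unbounded clause width, for the dag-like proof system $\OBDD$, and so answers an open question in proof complexity. Moreover, for every fixed polynomial bound on the size of the individual diagrams there are instances that require $2^{a^\epsilon}$ diagrams, for some $\epsilon>0$.
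\end{abstract}

\section{Introduction}

\textbf{Reverse provenance analysis} is one of the main applications of the semiring semantics that Gr\"adel and Tannen \cite{GT} developed for full first-order logic, extending the framework of \cite{GKT}. One fixes a finite universe, declares some facts true or false, and leaves the others open. An open fact is annotated by a token $p$ and its negation by a dual token $\bar p$, subject to the law $p\cdot\bar p=0$. The value $\pi\ext\phi$ of a sentence under such an interpretation $\pi$ describes its proof trees in all compatible structures at once. In particular, $\pi\ext\phi=0$ says that $\phi$ has no compatible model or, when $\phi$ is an integrity constraint, that no permitted update repairs it \cite[Sects.~5 and~7]{GT}.

For a fixed sentence, $\pi\ext\phi$ has an expression of polynomial size, while its expansion into monomials can be exponential \cite[Sect.~4.3]{GT}. Neither form is satisfactory for reverse analysis, since the first does not show whether the value is $0$ and the second is too large. A common compromise, in provenance systems \cite{LTZIL} as in constraint solving \cite{PV}, is to use ordered binary decision diagrams \cite{Bryant}. One multiplies the factors of $\pi\ext\phi$ in a convenient sequence, forgets information that is no longer needed, and changes the order of the variables when a diagram grows \cite{Rudell}. We ask whether, with the best possible choices, this always succeeds in polynomial size.

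\medskip\noindent\textbf{Earlier work.}
Such computations are the refutations of a propositional proof system. Atserias, Kolaitis, and Vardi \cite{AKV} introduced the version with conjunction and weakening in one fixed order. It is already strong: it simulates resolution, Gaussian elimination, and cutting planes with small coefficients. Kraj\'\i\v{c}ek \cite{Krajicek} proved an exponential lower bound for it. Itsykson, Knop, Romashchenko, and Sokolov \cite{IKRS} added the reordering rule and proved exponential lower bounds in the absence of weakening. Buss, Itsykson, Knop, and Sokolov \cite{BIKS} showed that the full system $\OBDD$ is strictly stronger than its fixed-order version.

Lower bounds for the full system have remained open \cite{BIKS,BIKRS}. An exponential bound is known for tree-like refutations that use a small logarithmic number of orders \cite{BIKRS}. Recent related work concerns tree-like semantic systems with bounded line size \cite{REGR} and systems based on structured circuits \cite{MB}. To our knowledge, no superpolynomial bound was known when weakening, arbitrary reordering, and the reuse of lines are all allowed.

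\medskip\noindent\textbf{Results.}
We use a semantic notion of \emph{ordered refutation} (Definition~\ref{def:ref}). Each line is a deterministic ordered diagram over the original tokens, in an order of its own, and is a consequence of one factor of $\pi\ext\phi$ or of two earlier lines. The sentence is
\begin{equation}\label{eq:phi}
\phi~:=~\forall c\,\bigl(\neg Cc\vee\exists v\,(Hcv\wedge Pv)\bigr)\ \wedge\ \forall u\,\forall v\,(\neg Euv\vee\neg Pu\vee\neg Pv).
\end{equation}
In our instances only $P$-facts are tracked. The first conjunct demands a $P$-witness for each element of $C$, and the second is a key constraint on $P$.

\begin{theorem}\label{thm:main}
There is a constant $\gamma>0$ such that, for infinitely many $a$, some model-compatible interpretation $\pi$ on a universe of size $a$ has $\pi\ext\phi=0$, while every ordered refutation of $\pi\ext\phi$ has size at least $a^{\gamma\sqrt{\log a/\log\log a}}$.
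\end{theorem}

\begin{corollary}\label{cor:cnf}
There are unsatisfiable CNF formulae of arbitrarily large size $S$, with clauses of unbounded width, all of whose dag-like $\OBDD$ refutations have size $S^{\Omega(\sqrt{\log S/\log\log S})}$.
\end{corollary}

If the individual diagrams are of fixed polynomial size, the bound becomes exponential.

\begin{theorem}\label{thm:trade}
For every integer $w\geq1$ there is an $\epsilon>0$ such that, for infinitely many $a$, some model-compatible interpretation $\pi$ on a universe of size $a$ has $\pi\ext\phi=0$, while every ordered refutation of $\pi\ext\phi$ with at most $a^w$ nodes per line has at least $2^{a^\epsilon}$ lines.
\end{theorem}

\noindent\textbf{The method.}
Lower bounds for a single order split the variables between two parties so that every line can be evaluated with little communication. Once the lines have unrelated orders, no such split need exist. We keep a fixed split nevertheless and use a much weaker property of it.

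Both sides choose sparse sets of tokens, with the same total entropy up to lower-order terms. The first side chooses few tokens from large blocks, and the second chooses many tokens from small blocks. Along \emph{any} order, the amount of information that the first side places in an interval fluctuates much more than that of the second. Each side therefore dominates some intervals by a substantial margin, and this follows from conditions that the two sides can satisfy \emph{separately}. A side can change its choice on the intervals it dominates without the diagram noticing. The margin pays for a union bound over everything the other side might do there, so the exceptional choices can also be discarded separately. To pass from a line to a premise in a different order, we leave a short initial segment of the new order untouched.

Several ingredients have precedents. Discarding exceptional rows and columns from the axioms upwards is taken from the dag-like lifting theorem of Garg, G\"o\"os, Kamath, and Sokolov \cite{GGKS}. Lemma~\ref{lem:partition} is a variant of the density-restoring partition of \cite{GPW}. Random formulae were used against two-party dag-like protocols in \cite{HP,FPPR,Sokolov}. Square-root imbalances between two sets of variables are central to Raz's lower bound for multilinear formulae \cite{Raz}. There the partition is random, whereas here it is fixed and the imbalance comes from the input.

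\section{Ordered Provenance Circuits}

\subsection{Dual indeterminates and their models}

We recall what we need from \cite{GT}. Let $X$ be a finite set of tokens and $\bar X=\{\bar p:p\in X\}$. The semiring $\N[X,\bar X]$ is the quotient of $\N[X\cup\bar X]$ by the equations $p\cdot\bar p=0$. We identify its elements with the polynomials in which no monomial contains a complementary pair.

A \textbf{model-compatible} interpretation $\pi$ maps each fact and its negation to $(1,0)$, to $(0,1)$, or to a pair $(p,\bar p)$. In this paper each token annotates exactly one fact. The structures compatible with $\pi$ then correspond to the subsets $z\subseteq X$. The value $\pi\ext\psi$ of a sentence in negation normal form is computed by reading $\vee,\exists$ as sums and $\wedge,\forall$ as products.

A set $z\subseteq X$ is a \textbf{model} of $f\in\N[X,\bar X]$ if $f$ remains non-zero when we substitute $0$ for all $p$ with $p\notin z$ and for all $\bar p$ with $p\in z$. We write $\Mod(f)$ for the set of models. Clearly
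\[
\Mod(f+g)=\Mod(f)\cup\Mod(g),\qquad \Mod(f\cdot g)=\Mod(f)\cap\Mod(g),
\]
and $f=0$ if, and only if, $\Mod(f)=\emptyset$. Hence $\Mod(\pi\ext\psi)$ consists of the compatible structures that satisfy $\psi$. If $\psi$ is a conjunction of universally quantified formulae, such as \eqref{eq:phi}, then $\pi\ext\psi$ is the product of the values of their instances. We call these values the \textbf{factors} of $\pi\ext\psi$.

\subsection{Circuits and refutations}

\begin{definition}
An \textbf{ordered circuit} consists of a linear order on $X$ and a rooted acyclic circuit. Every node is $0$, or $1$, or has the form $p\cdot g+\bar p\cdot h$, where $g$ and $h$ are nodes that involve only tokens later than $p$ and their duals. Its size is the number of nodes.
\end{definition}

Thus an ordered circuit is an OBDD. A set $z\subseteq X$ determines a path from the root, which moves from $p\cdot g+\bar p\cdot h$ to $g$ if $p\in z$ and to $h$ otherwise. The set $z$ is a model precisely when this path ends in $1$.

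\begin{definition}\label{def:ref}
An \textbf{ordered refutation} of a product with factors $f_1,\dots,f_m$ is a sequence $g_1,\dots,g_s$ of ordered circuits, called lines, such that $g_s$ computes $0$ and each $g_t$ satisfies one of the following conditions.
\begin{enumerate}
\item $\Mod(f_i)\subseteq\Mod(g_t)$ for some factor $f_i$. We call $g_t$ an \emph{axiom}.
\item $\Mod(g_u\cdot g_v)\subseteq\Mod(g_t)$ for some $u,v<t$, possibly equal. We fix such $u,v$ and call them the \emph{premises} of $t$.
\end{enumerate}
The orders of the lines are arbitrary. The size of the refutation is the sum of the sizes of its lines.
\end{definition}

\begin{example}
Consider $(p+q)(\bar p+q)\,\bar q$. The first two factors multiply to $pq+\bar pq+q^2$. Since $p$ does not occur elsewhere, we forget it by replacing $p$ and $\bar p$ by $1$, which gives $2q+q^2$. Multiplication by $\bar q$ yields $0$. Ordered circuits with the same models as the factors and these intermediate results form an ordered refutation.
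\end{example}

The definition constrains only the models of a line. Our lower bounds are therefore unaffected if the edges of the circuits carry positive coefficients or exponents. They also apply if $\N[X,\bar X]$ is replaced by one of its usual quotients, down to $\mathrm{PosBool}(X,\bar X)$.

\begin{proposition}[sanity checks]\label{prop:sanity}
A product has an ordered refutation if, and only if, it is $0$. Every $\OBDD$ refutation of a CNF formula is an ordered refutation of the product of its clauses, each written as a sum of tokens.
\end{proposition}

\begin{proof}
By induction, every model of the product is a model of every line. Conversely, every set of models is represented by an ordered circuit, so we can multiply the factors one at a time. A line in $\OBDD$ represents a clause, the conjunction of two earlier lines, a consequence of an earlier line, or an earlier line in a new order. All four cases fall under Definition~\ref{def:ref}.
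\end{proof}

\section{An Integrity Constraint Without Repairs}

\subsection{Blocks and selections}

Put $D:=2^{17}$. The construction has three integer parameters: $r\geq4$, $L_0\geq1$, and $N$, which is larger than a suitable absolute constant. We set
\[
M:=N^D,\qquad L:=2^{10}rL_0,\qquad n:=r^2L,\qquad K:=(D+1)n\leq 2^{28}r^3L_0,
\]
and assume throughout that
\begin{equation}\label{eq:par}
n\geq\ln M\qquad\text{and}\qquad r^2\ln K\leq 2^{-39}\ln M.
\end{equation}
In particular $K\leq M^{1/100}$. We make no attempt to optimise constants.

The set of tokens is $X=X_1\cup X_2$. \textbf{Side 1} consists of $n$ blocks with $M$ tokens each, and \textbf{side 2} of $Dn$ blocks with $N$ tokens each. There are thus $K$ blocks and at most $M^2$ tokens. A \textbf{selection} of side $i$ is a subset of $X_i$ with at most one token in each block, and $\Omega_i$ is the set of these selections. We identify a pair $(x_1,x_2)\in\Omega_1\times\Omega_2$ with the set $x_1\cup x_2\subseteq X$.

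Tokens of side 1 have \textbf{weight} $1$ and tokens of side 2 have weight $1/D$, so that the block of a token $p$ has size $M^{\wt(p)}$. The weight of a set is the sum of the weights of its elements. Let $\mu_i$ be the distribution on $\Omega_i$ in which each block, independently, contributes nothing with probability $1/2$ and a uniformly random token otherwise. If side $i$ has $K_i$ blocks, then
\begin{equation}\label{eq:mu}
\mu_i(x)=2^{-K_i}M^{-\wt(x)},\qquad\text{and hence}\qquad\sum_{x\in\Omega_i}M^{-\wt(x)}\leq2^K.
\end{equation}

\subsection{The interpretation}

We use a family of sets $H_c\subseteq X$, indexed by $M^3$ \textbf{constraints} $c$. A set $x\subseteq X$ \textbf{misses} $c$ if $x\cap H_c=\emptyset$. A pair of selections \textbf{violates} $c$ if both of its components miss $c$.

\begin{proposition}\label{prop:instance}
The sets $H_c$ can be chosen so that
\begin{enumerate}
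\item[(a)] every pair of selections violates some constraint;
\item[(b)] for any $3K$ distinct constraints, at most $2^{10K}$ subsets of $X$ miss all of them;
\item[(c)] every constraint is missed with probability at most $M^{-1/8}$ under $\mu_2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put each token into each $H_c$ independently with probability $\eta:=(\ln M)/K\leq1/2$. We show that each property fails with probability tending to $0$ as $N$ grows.

(a) A pair has at most $K$ tokens, so it violates a given constraint with probability at least $(1-\eta)^K\geq e^{-2\eta K}=M^{-2}$. The probability that some pair violates none is at most $(M+1)^Ke^{-M}$.

(b) Fix $3K$ constraints. A token lies in none of their sets with probability $(1-\eta)^{3K}\leq M^{-3}$. The probability that at least $10K$ tokens do so is at most $(M^2\cdot M^{-3})^{10K}=M^{-10K}$. There are at most $M^{9K}$ choices of constraints. So with probability at least $1-M^{-K}$ every choice leaves fewer than $10K$ tokens uncovered, and a set that misses all chosen constraints consists of such tokens.

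(c) The expectation of $|H_c\cap X_2|$ is $\eta DnN\geq\frac12N\ln M$. By the Chernoff bound, $|H_c\cap X_2|\geq\frac14N\ln M$ for all $c$, except with probability at most $M^3\cdot M^{-N/16}$. When this holds, $c$ is missed with probability
\[
\prod_{B\text{ a block of side }2}\Bigl(1-\frac{|H_c\cap B|}{2N}\Bigr)\leq\exp\Bigl(-\frac{|H_c\cap X_2|}{2N}\Bigr)\leq M^{-1/8}.\qedhere
\]
\end{proof}

Fix such sets. The universe $A$ consists of the tokens and the constraints, so $M^3\leq|A|\leq M^4$. The relations $C$, $H$, and $E$ are untracked, that is, $\pi$ maps their literals to their truth values. Here $C$ is the set of constraints, $Hcp$ holds when $p\in H_c$, and $E$ relates distinct tokens of the same block. For a token $p$ we put $\pi(Pp)=p$ and $\pi(\neg Pp)=\bar p$. For a constraint $c$, the fact $Pc$ is false and untracked.

For the sentence \eqref{eq:phi}, the factors of $\pi\ext\phi$ are
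\[
\sum_{p\in H_c}p\quad\text{for each constraint }c,\qquad\qquad \bar p+\bar q\quad\text{for distinct $p,q$ in one block},
\]
together with factors that have a non-zero constant term, of which every set is a model. The common models of the factors $\bar p+\bar q$ are the pairs of selections. Thus $\pi\ext\phi=0$ by (a): starting from $P=\emptyset$, no insertion of tracked facts repairs $\phi$.

All our results will follow from the next theorem.

\begin{theorem}\label{thm:tech}
Assume \eqref{eq:par}, with $N$ sufficiently large, and let $\lambda:=2^{-45}L_0/r$. Every ordered refutation of $\pi\ext\phi$ has a line with more than $M^{r/128}$ nodes, or has more than $e^\lambda/40$ lines.
\end{theorem}

\subsection{Intermezzo: regular sets of selections}

\begin{definition}
The \textbf{core} of a non-empty set $\cP\subseteq\Omega_i$ is the set of constraints missed by all its members. We call $\cP$ \textbf{regular} if its core has fewer than $3K$ elements and every constraint outside the core is missed by less than a fraction $1/(15K)$ of its members.
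\end{definition}

Fractions here refer to cardinality, not to $\mu_i$. Let $\theta:=2^{10K}(15K)^{3K}$.

\begin{lemma}\label{lem:partition}
Every subset of $\Omega_i$ can be partitioned into regular sets and a remainder with at most $\theta$ elements.
\end{lemma}

\begin{proof}
It suffices to find a regular subset of any set with more than $\theta$ elements, for we can then remove it and repeat. As long as some constraint not yet chosen is missed by at least a fraction $1/(15K)$ of the current set, choose it and keep only the selections that miss it. After $3K$ steps more than $2^{10K}$ selections would remain, contrary to Proposition~\ref{prop:instance}(b). So the process stops earlier. The final set is regular, and its core consists of the chosen constraints.
\end{proof}

Let $\cP_1\subseteq\Omega_1$ and $\cP_2\subseteq\Omega_2$. A \textbf{one-sided list} on $\cP_1\times\cP_2$ is a function, defined on one of the two sets $\cP_i$, that assigns to each $x\in\cP_i$ at most $3K$ constraints, all missed by $x$.

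\begin{lemma}\label{lem:move}
Let $\cP_1$ and $\cP_2$ be regular with disjoint cores. For any two one-sided lists there is a pair in $\cP_1\times\cP_2$ that violates none of the constraints which the lists assign to it.
\end{lemma}

\begin{proof}
Choose $(x_1,x_2)$ uniformly, and consider a list that depends on $x_1$; the other case is symmetric. Since $\core(\cP_2)$ is disjoint from $\core(\cP_1)$, the probability that $x_1$ misses some constraint in $\core(\cP_2)$ is at most $3K/(15K)=1/5$. For every other $x_1$, the assigned constraints lie outside $\core(\cP_2)$, so $x_2$ misses one of them with probability at most $1/5$. For the two lists together, the probability of a violation is at most $4/5$.
\end{proof}

\section{Fluctuations Along an Order}

Towards a contradiction with Theorem~\ref{thm:tech}, fix an ordered refutation $g_1,\dots,g_s$ with $s\leq e^\lambda/40$ in which each line has at most $W\leq M^{r/128}$ nodes. We may assume that $g_s$ is the single node $0$ and that its order puts $X_1$ before $X_2$.

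\subsection{Cells, heads, and leaders}

The \textbf{mass} of a token is its weight multiplied by the probability that it is selected. Each token has mass at most $1/2$, and each side has total mass $n/2$.

We cut the order of line $t$ into $L$ intervals $I^t_1,\dots,I^t_L$, called its \textbf{cells}. A token $p$ belongs to $I^t_j$ if the total mass of the tokens up to and including $p$ lies in $((j-1)r^2,jr^2]$. Every cell has mass between $r^2/2$ and $2r^2$.

The \textbf{head} of line $t$, written $\head(t)$, is the union of its first $L_0$ cells. It has mass at most $r^2L_0$. The \textbf{leader} of $t$ is the side that has more mass in the head, and is side 1 in case of a tie. Note that $\head(s)\subseteq X_1$, so the leader of $s$ is side 1.

\subsection{Both sides have a surplus}

We write $(\xi)_+$ for $\max(\xi,0)$. It is essential in the next lemma that the conclusion holds on a \emph{product} of two sets.

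\begin{lemma}\label{lem:typical}
There are sets $\Omega_1^0\subseteq\Omega_1$ and $\Omega_2^0\subseteq\Omega_2$ with $\mu_i(\Omega_i^0)\geq3/4$ such that the following hold for all $(x_1,x_2)\in\Omega_1^0\times\Omega_2^0$, all lines $t$, and both sides $i$.
\begin{enumerate}
\item[(a)] $\wt(x_i\cap\head(t))\leq2r^2L_0$.
\item[(b)] If $h=L$, or if $h=L_0$ and $i$ is the leader of $t$, then
\[
\sum_{j\leq h}\bigl(\wt(x_i\cap I_j^t)-\wt(x_{3-i}\cap I_j^t)\bigr)_+\ \geq\ \frac{5rh}{256}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $t$. Let $a_j:=\wt(x_1\cap I_j^t)$ and $b_j:=\wt(x_2\cap I_j^t)$, and let $\alpha_j$ and $\beta_j$ be their expectations under $\mu_1$ and $\mu_2$. Then $\alpha_j+\beta_j$ is the mass of the cell.

\emph{Side 1 fluctuates.} We claim that $\Ex|a_j-\beta_j|\geq r/16$. If $\alpha_j<r^2/8$, this follows from $\beta_j-\alpha_j\geq r^2/4$. Otherwise, note that $a_j$ is a sum of independent indicators, one for each block, each with probability at most $1/2$. Its variance therefore satisfies $\sigma^2\geq\alpha_j/2\geq r^2/16\geq1$. For $Z:=a_j-\alpha_j$ we have $\Ex Z^4\leq3\sigma^4+\sigma^2\leq4\sigma^4$, so H\"older's inequality gives
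\[
\Ex|Z|\geq\frac{(\Ex Z^2)^{3/2}}{(\Ex Z^4)^{1/2}}\geq\frac\sigma2 .
\]
Moreover $\Ex|Z|\leq\Ex|a_j-\beta_j|+|\alpha_j-\beta_j|\leq2\,\Ex|a_j-\beta_j|$. Hence $\Ex|a_j-\beta_j|\geq\sigma/4\geq r/16$, as claimed.

Put $S_1^h:=\sum_{j\leq h}(a_j-\beta_j)_+$ and $S_2^h:=\sum_{j\leq h}(\beta_j-a_j)_+$. Both are functions of $x_1$ alone. Under the hypothesis of (b), side $i$ has at least as much mass in the first $h$ cells as the other side. Since $(\xi)_+=(|\xi|+\xi)/2$, it follows that $\Ex S_i^h\geq rh/32$.

\emph{Side 2 fluctuates little.} The variance of $b_j$ is at most $\beta_j/D\leq r^2/2^{16}$. So $T^h:=\sum_{j\leq h}|b_j-\beta_j|$, which is a function of $x_2$ alone, has expectation at most $rh/256$.

\emph{Concentration.} Let $\tau:=rL_0/256$. Define $\Omega_1^0$ by requiring that, for every line and for $h\in\{L_0,L\}$, the quantities $S_1^h$, $S_2^h$, and $\wt(x_1\cap\head(t))$ are within $\tau$ of their expectations. Define $\Omega_2^0$ in the same way from $T^h$ and $\wt(x_2\cap\head(t))$. Each quantity depends on at most $K$ independent blocks and changes by at most $2$ when one block changes. By McDiarmid's bounded differences inequality, each requirement fails with probability at most
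\[
2\exp\Bigl(-\frac{\tau^2}{2K}\Bigr)\leq2\exp\Bigl(-\frac{r^2L_0^2}{2^{16}\cdot2^{29}r^3L_0}\Bigr)=2e^{-\lambda}.
\]
There are at most $5s$ requirements on each side, so $\mu_i(\Omega_i^0)\geq1-10se^{-\lambda}\geq3/4$.

Now (a) holds because $r^2L_0+\tau\leq2r^2L_0$. The sum in (b) is at least
\[
S_i^h-T^h\geq\frac{rh}{32}-\frac{rh}{256}-2\tau\geq\frac{5rh}{256}.\qedhere
\]
\end{proof}

We call the pairs in $\Omega_1^0\times\Omega_2^0$ \textbf{typical}.

\section{The Lower Bound}

\subsection{Changes that a line does not notice}

For $z\subseteq X$ and $0\leq j\leq L$, let $\nu^t_j(z)$ be the first node on the path of $z$ through $g_t$ that is a constant or tests a token beyond the first $j$ cells. It is determined by the part of $z$ in these cells. For $j\geq1$ it is also determined by $\nu^t_{j-1}(z)$ and $z\cap I^t_j$. The node $\nu^t_0(z)$ is the root, and $\nu^t_L(z)$ tells whether $z\in\Mod(g_t)$.

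With each line $t$ we associate two \textbf{stages}, $2t-1$ and $2t$. At each stage, each side has a \emph{range} $h$ and a \emph{frozen set} $F\subseteq X$.
\begin{itemize}
\item At stage $2t$, the leader of $t$ has range $L_0$, the other side has range $L$, and $F=\emptyset$.
\item At stage $2t-1$, both sides have range $L$. If $t$ has premises $u$ and $v$, then $F=\head(u)\cup\head(v)$. For an axiom, $F=\emptyset$.
\end{itemize}

Fix a stage belonging to line $t$, a side $i$, and a typical pair $z$. Write $x$ for the component of $z$ on side $i$ and $y$ for the other component. Put
\[
J:=\{j\leq h:\wt(x\cap I_j^t)>\wt(y\cap I_j^t)\},\qquad U:=\bigcup_{j\in J}I_j^t,\qquad R:=U\setminus F.
\]
By Lemma~\ref{lem:typical}(b), $\wt(x\cap U)-\wt(y\cap U)\geq5rh/256$. If $F\neq\emptyset$, then $h=L$, and Lemma~\ref{lem:typical}(a) gives $\wt(x\cap F)\leq4r^2L_0=rh/256$. In all cases, therefore,
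\begin{equation}\label{eq:surplus}
\wt(x\cap R)\ \geq\ \wt(y\cap U)+\frac{rh}{64}.
\end{equation}

\begin{definition}
The \textbf{profile} of $z$, for the given stage and side, is the tuple
\[
\Bigl(\,J,\ \ \bigl(\nu_j^t(z)\bigr)_{1\leq j\leq h},\ \ \bigl(|x\cap I_j^t|\bigr)_{1\leq j\leq h},\ \ y\cap U,\ \ x\setminus R\,\Bigr).
\]
Its \textbf{class} is the set of all $x'\in\Omega_i$ such that
\begin{itemize}
\item $x'\setminus R=x\setminus R$, and $|x'\cap I_j^t|=|x\cap I_j^t|$ for all $j\leq h$;
\item for each $j\in J$, reading $(x'\cup y)\cap I_j^t$ from the node $\nu_{j-1}^t(z)$ leads to $\nu_j^t(z)$.
\end{itemize}
\end{definition}

The class is determined by the profile. It contains $x$, and all its members have the same weight as $x$ in each of the $L$ cells. Classes of different profiles may overlap.

\begin{lemma}\label{lem:exchange}
Fix a stage belonging to line $t$ and a typical pair $z=(x_1,x_2)$. Let $x_1'$ and $x_2'$ belong to the classes of the two profiles of $z$, and let $z'=(x_1',x_2')$. Then $z'\cap F=z\cap F$ and $\nu_j^t(z')=\nu_j^t(z)$ for all $j\leq L$. In particular, $z'\in\Mod(g_t)$ if, and only if, $z\in\Mod(g_t)$.
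\end{lemma}

\begin{proof}
A side changes only outside $F$, and only in cells where its weight strictly exceeds that of the other side. So in each cell at most one side changes. If one does, the definition of its class ensures that the transition from $\nu^t_{j-1}(z)$ to $\nu_j^t(z)$ is preserved. The claim follows by induction on $j$.
\end{proof}

\subsection{Discarding exceptional selections}

For each side $i$ we construct sets $\Omega_i^0\supseteq\Omega_i^1\supseteq\dots\supseteq\Omega_i^{2s}$. Suppose that $\Omega_i^{k-1}$ is defined. For every profile that some typical pair has at stage $k$ on side $i$, intersect its class with $\Omega_i^{k-1}$ and fix a partition of the result according to Lemma~\ref{lem:partition}. We call the regular parts the \textbf{pieces} of the profile. Let $\Omega_i^k$ be obtained from $\Omega_i^{k-1}$ by deleting the remainders of all these partitions. The pieces themselves are never changed afterwards.

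\begin{lemma}\label{lem:few}
$\mu_i(\Omega_i^{2s})>1/2$ for both sides $i$.
\end{lemma}

\begin{proof}
Fix a stage and a profile. By \eqref{eq:mu} and \eqref{eq:surplus}, every member $x'$ of its class satisfies
\[
\mu_i(x')=\mu_i(x)=\mu_i(x\setminus R)\,M^{-\wt(x\cap R)}\leq\mu_i(x\setminus R)\cdot M^{-\wt(y\cap U)}\cdot M^{-rh/64}.
\]
At most $\theta$ members lie in the remainder. We now sum over all profiles.

The last two components of a profile are selections. The terms $\mu_i(x\setminus R)$ sum to at most $1$, and the terms $M^{-\wt(y\cap U)}$ sum to at most $2^K$ by \eqref{eq:mu}. There are at most $2^L$ sets $J$, at most $W^h$ sequences of nodes, and at most $\binom{K+h}{h}\leq2^{K+L}$ sequences of cardinalities. Since $L\leq K$, the measure deleted at this stage is at most
\[
\theta\,2^{4K}\bigl(WM^{-r/64}\bigr)^h\ \leq\ K^{5K}M^{-rL_0/128}.
\]
Here we used $K\geq2^{17}$, $W\leq M^{r/128}$, and $h\geq L_0$. By \eqref{eq:par},
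\[
5K\ln K\leq5\cdot2^{28}\,rL_0\cdot r^2\ln K\leq\frac{rL_0}{256}\ln M.
\]
Each stage thus deletes measure at most $M^{-rL_0/256}\leq e^{-\lambda}$, and all $2s$ stages together delete at most $1/20$. The claim follows from $\mu_i(\Omega_i^0)\geq3/4$.
\end{proof}

Let $z=(x_1,x_2)\in\Omega_1^k\times\Omega_2^k$ with $k\geq1$. Each $x_i$ lies in the class of the profile of $z$ for stage $k$ and side $i$, and does not lie in its remainder. So it belongs to a unique piece of this profile, which we denote by $\cP_i^k(z)$. Note that $\cP_i^k(z)\subseteq\Omega_i^{k-1}$, and that this piece is determined by $x_i$ together with the profile.

\begin{definition}
A pair $z$ is \textbf{good at stage $k$} if $z\in\Omega_1^k\times\Omega_2^k$ and the pieces $\cP_1^k(z)$ and $\cP_2^k(z)$ have disjoint cores.
\end{definition}

A constraint that lies in both cores is violated by $z$. This gives a criterion that involves only one of the two pieces:
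\begin{equation}\label{eq:crit}
\begin{minipage}{0.85\textwidth}
\emph{A pair $z\in\Omega_1^k\times\Omega_2^k$ is good at stage $k$ provided that, for at least one side $i$, it violates no constraint in $\core(\cP_i^k(z))$.}
\end{minipage}
\end{equation}

\subsection{From a line to its premises}

We pass from a line to its premises in two steps. The first exchanges the pieces of stage $2t$ for pieces that leave the heads of the premises untouched.

\begin{lemma}\label{lem:hop}
If some pair outside $\Mod(g_t)$ is good at stage $2t$, then some pair outside $\Mod(g_t)$ is good at stage $2t-1$.
\end{lemma}

\begin{proof}
Let $z\notin\Mod(g_t)$ be good at stage $2t$, and let $\cQ:=\cP_1^{2t}(z)\times\cP_2^{2t}(z)$. Then $\cQ\subseteq\Omega_1^{2t-1}\times\Omega_2^{2t-1}$, and $\cQ$ is disjoint from $\Mod(g_t)$ by Lemma~\ref{lem:exchange}.

Consider the profile of $z'=(x_1',x_2')\in\cQ$ for stage $2t-1$ and side 1. The weights of both sides in all cells, and all nodes $\nu_j^t(z')$, are the same as for $z$. So the first three components of this profile are constant on $\cQ$. The fourth is constant as well, because $U$ consists of cells in which side 1 is heavier, whereas $x_2'$ varies only in cells in which side 2 is heavier. The fifth component is a function of $x_1'$.

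Hence $\core(\cP_1^{2t-1}(z'))$ depends only on $x_1'$, and is a one-sided list on $\cQ$. By Lemma~\ref{lem:move} and \eqref{eq:crit}, some $z'\in\cQ$ is good at stage $2t-1$.
\end{proof}

The second step is the only place where different orders meet.

\begin{lemma}\label{lem:descend}
If some pair outside $\Mod(g_t)$ is good at stage $2t-1$, then $g_t$ is not an axiom, and $t$ has a premise $u$ such that some pair outside $\Mod(g_u)$ is good at stage $2u$.
\end{lemma}

\begin{proof}
Let $z$ be such a pair and let $\cQ:=\cP_1^{2t-1}(z)\times\cP_2^{2t-1}(z)$. By Lemma~\ref{lem:exchange}, $\cQ$ is disjoint from $\Mod(g_t)$.

Suppose that $g_t$ is an axiom. Then some factor has no model in $\cQ$. As $\cQ$ is a non-empty set of pairs of selections, this factor is $\sum_{p\in H_c}p$ for some constraint $c$. All members of both pieces miss $c$, so their cores intersect. This contradicts the choice of $z$.

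So $t$ has premises $u,v<t$. We have $\cQ\subseteq\Omega_1^{2t-2}\times\Omega_2^{2t-2}$, and thus the pieces at stages $2u$ and $2v$ are defined for all $z'\in\cQ$. Let $i$ be the leader of $u$, and consider the profile of $z'$ for stage $2u$ and side $i$. Its range is $L_0$, so its first four components are determined by $z'\cap\head(u)$. This set is constant on $\cQ$, because $\head(u)$ is frozen at stage $2t-1$. The fifth component is a function of the selection of side $i$. Hence $\core(\cP_i^{2u}(z'))$ is a one-sided list on $\cQ$. In the same way, the leader of $v$ gives a second one-sided list.

By Lemma~\ref{lem:move} and \eqref{eq:crit}, some $z'\in\cQ$ is good both at stage $2u$ and at stage $2v$. Since $z'\notin\Mod(g_t)$ and $\Mod(g_u)\cap\Mod(g_v)\subseteq\Mod(g_t)$, the pair $z'$ lies outside $\Mod(g_u)$ or outside $\Mod(g_v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tech}]
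We first find a pair that is good at stage $2s$. Choose any $x_1\in\Omega_1^{2s}$. Since $\head(s)\subseteq X_1$, the profile of $(x_1,x_2)$ for stage $2s$ and side 1 does not depend on $x_2\in\Omega_2^{2s}$, and neither does the piece $\cP_1^{2s}(x_1,x_2)$. By Proposition~\ref{prop:instance}(c), the selections of side 2 that miss some constraint in the core of this piece have measure at most $3KM^{-1/8}<1/2$. By Lemma~\ref{lem:few}, some $x_2\in\Omega_2^{2s}$ misses none of them. The pair $(x_1,x_2)$ is good at stage $2s$ by \eqref{eq:crit}, and it lies outside $\Mod(g_s)=\emptyset$.

Now let $t$ be least such that some pair outside $\Mod(g_t)$ is good at stage $2t$. Lemmas~\ref{lem:hop} and~\ref{lem:descend} give a smaller index with the same property. This contradiction shows that the assumed refutation does not exist.
\end{proof}

\subsection{Choosing the parameters}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
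For large $N$ and $M=N^D$, let
\[
L_0:=\lceil(\ln M)^3\rceil,\qquad r:=\Bigl\lfloor2^{-21}\sqrt{\ln M/\ln\ln M}\Bigr\rfloor.
\]
Then $r\geq4$ and $\ln K\leq5\ln\ln M$, so \eqref{eq:par} holds. Further, $\lambda=\Omega((\ln M)^{5/2})$, so that $e^\lambda/40\geq M^{r/128}$. By Theorem~\ref{thm:tech}, every ordered refutation has size greater than $M^{r/128}$. Since $M^3\leq|A|\leq M^4$, this is the claimed bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cnf}]
With the same parameters, take the clauses $\bigvee_{p\in H_c}p$ for all constraints $c$ and $\neg p\vee\neg q$ for all distinct tokens $p,q$ in a common block. This formula is unsatisfiable, and its size lies between $M^3$ and $M^6$. Its clauses are factors of $\pi\ext\phi$, so the claim follows from Proposition~\ref{prop:sanity} and the bound $M^{r/128}$ just obtained.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trade}]
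Let $r:=512w$, $\delta:=2^{-40}/r^2$, and $L_0:=\lceil M^\delta\rceil$. Then $\ln K=\delta\ln M+O(1)$, so \eqref{eq:par} holds for large $N$. A line with at most $|A|^w$ nodes has at most $M^{4w}=M^{r/128}$ nodes. By Theorem~\ref{thm:tech}, the number of lines is $\exp(\Omega(M^\delta))$. For $\epsilon:=\delta/5$ and large $N$, this exceeds $2^{|A|^\epsilon}$.
\end{proof}

\section{Further Questions}

We have shown that the provenance of a fixed integrity constraint can vanish although no sequence of multiplications, weakenings, and reorderings of decision diagrams establishes this in polynomial size. Three limitations of the result suggest further work.

\medskip\noindent\textbf{Exponential size.}
The bound on total size is quasi-polynomial, and it becomes exponential only under a bound on the individual lines. The restriction comes from \eqref{eq:par}. The head of an order provides a surplus of about $rL_0\log M$ bits, which must exceed the roughly $K\log K$ bits lost in Lemma~\ref{lem:partition}. Whether $\OBDD$ requires exponential total size remains open.

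\medskip\noindent\textbf{Explicit instances and short clauses.}
Our sentence is explicit, but the relation $H$ is chosen at random and the clauses are wide. The usual conversion into 3-CNF introduces new variables, and our proof does not apply to its result.

\medskip\noindent\textbf{More general provenance circuits.}
Lemma~\ref{lem:descend} uses the fact that the node reached after the head is determined by the head alone. The argument therefore does not cover nondeterministic diagrams or general structured circuits. Some restriction is necessary for semantic refutations: if lines may be arbitrary circuits, the partial products of the factors already form a short refutation. For arbitrary provenance circuits the meaningful question is a syntactic one, namely whether $\pi\ext\phi=0$ always has a polynomial-size derivation from the semiring laws and the equations $p\cdot\bar p=0$.

\end{document}
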